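# Nearly Tight Sample Complexity of Gradient-Span Frank-Wolfe Methods for the Gradient Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the inner proximal loop of projection-free multi-level methods can be removed. Under average smoothness, that loop makes the squared gradient mapping at most $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples. We study gradient-span methods, which give the linear minimization oracle only linear combinations of stochastic gradients, and which evaluate each sample only at points fixed before it is drawn. We prove that every such method needs $\Omega\big((\epsilon\log\log(1/\epsilon))^{-5/2}\big)$ samples, even with unlimited linear minimizations. The hard instance has very large dimension, and its oracle is exact but breaks ties adversarially. Conversely, a variance-reduced Frank-Wolfe method without an inner loop needs only $\mathcal O(\epsilon^{-5/2})$ samples at any fixed depth, improving the previous $\mathcal O(\epsilon^{-3})$ guarantee. This upper bound requires globally regular outer levels and independent samples for values and Jacobians. In the same model, we also prove an $\Omega(\epsilon^{-6/5})$ lower bound for the optimal gap of convex quadratics with quadratic growth, where an inner loop achieves $\mathcal O(\epsilon^{-1})$.

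## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}F(x)=f_K\circ\cdots\circ f_1(x),$$
where $\mathcal X$ is compact and convex. A stochastic first-order oracle (SFO) returns unbiased estimates $f_i(\cdot;\xi)$ and $\nabla f_i(\cdot;\xi)$. A linear minimization oracle (LMO) takes a direction $d$ and returns a minimizer of $\langle d,x\rangle$ over $\mathcal X$. For non-convex objectives, the two usual criteria are the Frank-Wolfe gap and the squared gradient mapping:
$$\mathcal F(x)=\max_{z\in\mathcal X}\langle\nabla F(x),x-z\rangle,\qquad \mathcal G(x)=\beta^2\big\|x-\Pi_{\mathcal X}\big(x-\nabla F(x)/\beta\big)\big\|^2 .$$
Here $\beta>0$ is fixed, and $\mathcal G\le\beta\mathcal F$.

Jiang et al. (2026a) give two versions of their PMVR method, built on the same gradient estimator $v_t$. PMVR-v1 calls the LMO at $v_t$. It is affine invariant, has a parameter-free schedule, and reaches $\mathbb E\mathcal F\le\epsilon$ with $\mathcal O(\epsilon^{-3})$ samples. PMVR-v2 approximates a projection by an inner loop with directions $v_t+\beta(w-x_t)$. It reaches $\mathbb E\mathcal G\le\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples.

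For the gradient mapping, these results leave the simpler method at $\mathcal O(\epsilon^{-3})$. They do not say whether a better analysis, a better estimator, or more LMO calls could close the gap. We answer this question for *gradient-span methods* (Definition 1), whose LMO directions are arbitrary linear combinations of observed stochastic gradients and which do not revisit old samples. Our contributions are as follows.

1. In sufficiently high dimension, and with worst-case tie-breaking by the LMO, every gradient-span method needs $\Omega\big((\epsilon\log\log(1/\epsilon))^{-5/2}\big)$ samples (Theorem 1). This holds for one level, bounded noise, and smooth sample functions.
2. PMVR-v1, with independent value and Jacobian samples and a different schedule, needs $\mathcal O(\epsilon^{-5/2})$ samples at any fixed depth under Assumptions 1–4 (Theorem 2). Thus $5/2$ is the exact dimension-free exponent for this class.
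3. A separation also holds for the optimal gap, a criterion that involves no norm. In the model of Theorem 1, convex quadratics with quadratic growth require $\Omega(\epsilon^{-6/5})$ samples (Theorem 3).

**Table 1.** Dimension-free complexity of reaching $\mathbb E\mathcal G\le\epsilon$ under average smoothness. The tilde hides a power of $\log\log(1/\epsilon)$.

| Result | Gradient-span | Batch size | SFO | LMO |
|---|---|---|---|---|
| PMVR-v2 (Jiang et al., 2026a) | no | $\epsilon^{-1/2}$ | $\mathcal O(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-2})$ |
| PMVR-v1, through $\mathcal G\le\beta\mathcal F$ | yes | $\epsilon^{-1}$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-2})$ |
| **Theorem 2(i)** | yes | $1$ | $\mathcal O(\epsilon^{-5/2})$ | $\mathcal O(\epsilon^{-5/2})$ |
| **Theorem 2(ii)** | yes | $\epsilon^{-1/2}$ | $\mathcal O(\epsilon^{-5/2})$ | $\mathcal O(\epsilon^{-2})$ |
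| **Theorem 1** | every such method | any | $\widetilde\Omega(\epsilon^{-5/2})$ | unlimited |

## 2 Related Work

We review the relevant algorithms and then the known lower bounds.

### 2.1 Projection-Free and Multi-level Algorithms

Yang et al. (2019) introduced stochastic gradient methods for multi-level compositions. Zhang and Xiao (2021) and Jiang et al. (2022) accelerated them by variance reduction. For one level, Yurtsever et al. (2019) and Zhang et al. (2020) obtained the $\mathcal O(\epsilon^{-3})$ rate for the Frank-Wolfe gap.

The inner loop originates in conditional gradient sliding (Lan and Zhou, 2016). The gradient mapping guarantees of Qu et al. (2018), Xiao et al. (2022), and Jiang et al. (2026a) all use it. Our upper bound analyzes the estimator of the last paper, which builds on STORM (Cutkosky and Orabona, 2019).

### 2.2 Lower Bounds

Arjevani et al. (2023) proved that unconstrained problems need $\Omega(\epsilon^{-3/2})$ samples under average smoothness, in our normalization. We adopt their protocol, in which a fresh sample is evaluated at several points simultaneously. We also use the zero-chain idea, as formulated by Carmon et al. (2020). In Arjevani et al. (2023), noise hides the next link of the chain. In our construction, noise keeps the LMO from returning it. Buzaglo and Kornowski (2026) proved an $\Omega(\epsilon^{-4})$ bound for the Frank-Wolfe gap without average smoothness. These results do not separate plain Frank-Wolfe steps from proximal steps.

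Another line of work bounds the number of LMO calls (Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026; Pokutta, 2026). The span model of Grimmer and Liu allows differences of iterates as directions, and so permits inner loops. They name affine-covariant lower bounds as a direction for future work. Our model excludes those differences, makes LMO calls free, and counts samples.

## 3 The Lower Bound for Non-convex Functions

This section gives the assumptions, the class of methods, and the main result.

### 3.1 Assumptions

Vectors carry the Euclidean norm and matrices the operator norm. We write $\nabla f_i$ for the transposed Jacobian, so the chain rule reads $\nabla F=\nabla f_1\cdots\nabla f_K$.

The assumptions follow Jiang et al. (2026a). For $f_1$ they are required on $\mathcal X$. For $i\ge2$ they are required on the whole input space of $f_i$, since estimates of inner values are unconstrained.

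**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter at most $D$.

**Assumption 2.** Each $\nabla f_i$ has norm at most $L_f$ and is $L_J$-Lipschitz.

**Assumption 3.** Different samples are independent. The estimates $f_i(x;\xi)$ and $\nabla f_i(x;\xi)$ are unbiased, with mean squared errors at most $\sigma^2$ and $\sigma_J^2$.

**Assumption 4.** For each level,
$$\mathbb E\|f_i(x;\xi)-f_i(x';\xi)\|^2\le L_f^2\|x-x'\|^2,\qquad \mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x';\xi)\|^2\le L_J^2\|x-x'\|^2 .$$

An *instance* consists of these data, an initial point $x_1$, and an exact deterministic LMO.

### 3.2 Gradient-Span Methods

**Definition 1.** A possibly randomized algorithm is a *gradient-span method* if it obeys three rules.

- (a) Each LMO direction lies in the span of the columns of the matrices $\nabla f_1(x;\xi)$ observed so far.
- (b) Each first-level query point, and the output, is a feasible point in the affine hull of $x_1$ and the previous LMO answers.
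- (c) Each first-level sample is evaluated at finitely many points, all fixed before that sample is drawn.

Every chain-rule estimator satisfies (a). The class contains PMVR-v1, its momentum counterpart PMM-v1, their stage-wise versions, and the stochastic SPIDER-FW of Yurtsever et al. (2019). It allows away steps, adaptive batch sizes, and unlimited memory. The coefficients in (a) and (b) may even be computed with full knowledge of the instance.

**Remark (affine invariance):** Consider an algorithm that sees only $x_1$ and oracle answers. Suppose that, for each random seed, its requests commute with all invertible affine changes of variables. Let $U$ be spanned by the LMO answers minus $x_1$, and let $W$ be the span in (a). Then (a) and (b) hold as long as $U$ and $W$ are proper subspaces, which is the case in both of our lower-bound proofs.

To see this, assume they have held so far and take small vectors $p\perp W$ and $q\perp U$. The change of variables $x\mapsto x+p\langle q,x-x_1\rangle$ fixes the whole history, so it must fix the next request. For a point $x$ this gives $p\langle q,x-x_1\rangle=0$, and for a direction $d$ it gives $q\langle p,d\rangle=0$. Hence $x-x_1\in U$ and $d\in W$.

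### 3.3 Results for Gradient Mapping

Our instance has $\delta^{-2}$ stages. Each is completed by a step of length about $\delta$ that gains about $\delta^2$. The noise acts on a block $a$ of variables on which $F$ does not depend. The feasible set permits the useful step only if $a$ is shrunk, and the direction of that step depends on $a$ through tensor powers.

A sample therefore describes the useful step only for older values of $a$, while its own noise pushes the LMO toward a new value. Large weights on recent samples move $a$ too far, and small weights give too little signal to pay for the shrinkage. We show that no weighting succeeds until order $\delta^{-3}$ samples have been drawn in the current stage.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $n\ge16$ and $K\ge1$, there is a finite-dimensional instance satisfying Assumptions 1–4 with $D,L_f,L_J,\sigma,\sigma_J\le C$, on which the output $\hat x$ of any gradient-span method using at most $n$ samples satisfies*
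$$\mathcal G(\hat x)\ge c\,\min\{1,\beta^2\}\,\frac{n^{-2/5}}{\log\log n}$$
*with probability at least $1/2$. The number of LMO calls is unrestricted.*

**Remark:** (i) For fixed $\beta$, a dimension-free guarantee $\mathbb E\mathcal G\le\epsilon$ thus requires $\Omega\big((\epsilon\log\log(1/\epsilon))^{-5/2}\big)$ samples. PMVR-v2 needs only $\mathcal O(\epsilon^{-3/2})$ on the same instances (Jiang et al., 2026a, Theorem 3). (ii) The dimension grows like a tower of exponentials in $n$, and the proof uses the LMO's tie-breaking rule. The theorem does not exclude better dimension-dependent rates.

## 4 A Matching Method for Non-convex Functions

We now show that PMVR-v1 attains the exponent $5/2$. For $u=(u^0,\dots,u^{K-1})$, let
$$g(u;\zeta)=\prod_{i=1}^K\nabla f_i(u^{i-1};\zeta^i),\qquad g(u)=\prod_{i=1}^K\nabla f_i(u^{i-1}).$$
At iteration $t$, set $u_t^0=x_t$ and compute, for $1\le i<K$,
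$$u_t^i=(1-\alpha)u_{t-1}^i+\frac1{B_1}\sum_{j=1}^{B_1}\Big[f_i(u_t^{i-1};\xi_t^{i,j})-(1-\alpha)f_i(u_{t-1}^{i-1};\xi_t^{i,j})\Big].$$
Then update
$$v_t=(1-\alpha)v_{t-1}+\frac1{B_1}\sum_{j=1}^{B_1}\Big[g(u_t;\zeta_t^j)-(1-\alpha)g(u_{t-1};\zeta_t^j)\Big],$$
$$z_t=\mathrm{LMO}(v_t),\qquad x_{t+1}=x_t+\eta(z_t-x_t).$$
At $t=1$, the estimators are plain averages of $B_0$ samples. All samples $\xi$ and $\zeta$ are independent. The output is $x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

The usual analysis pays $\eta D\|v_t-\nabla F(x_t)\|$ at every step. We instead view $v_t$ as the exact gradient of a composition whose levels are shifted by their current estimation errors. These shifts have drift of order $\alpha$, so it helps to take $\alpha\ll\eta$.

**Theorem 2.** *Under Assumptions 1–4, let $\epsilon\in(0,1]$ and $B_0=\lceil\epsilon^{-1}\rceil$. Each schedule below gives $\mathbb E\mathcal G(x_\tau)\le C(1+\beta)\epsilon$ for every $\beta>0$, where $C$ depends only on $K,D,L_f,L_J,\sigma,\sigma_J$.*

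- *(i) $B_1=1$, $\eta=\epsilon^{3/2}$, $\alpha=\epsilon^2$, and $T=\lceil\epsilon^{-5/2}\rceil$.*
- *(ii) $B_1=\lceil\epsilon^{-1/2}\rceil$, $\eta=\epsilon$, $\alpha=\epsilon^{3/2}$, and $T=\lceil\epsilon^{-2}\rceil$.*

**Remark:** For fixed $K$, both schedules use $\mathcal O(\epsilon^{-5/2})$ SFO calls. Neither requires $\beta$ or any problem constant.

**Remark (independent samples):** The displayed updates of Jiang et al. (2026a) use the same samples for $u_t$ and $v_t$. This can bias the method. Take $\mathcal X=[0,1]$ and $f_1(x;\xi)=(\xi x,x)$, where $\xi$ is a uniform sign. Let $f_2(u,w)=\mathrm{hub}(u)-w/2$, where the Huber function equals $u^2/2$ on $[-1,1]$. Then $F(x)=-x/2$.

With shared samples, $B_0=B_1=1$, and $\alpha=\eta$, the first estimated coordinate obeys $u_{t+1}=(1-\eta)u_t+\eta\xi_{t+1}z_t\in[-1,1]$. Substitution gives $v_t=x_t-1/2$ for every $t$. Starting from $1/2$, the iterates stay within $\eta/2$ of $1/2$, although the only stationary point is $1$. We use separate samples for this reason.

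## 5 A Lower Bound for Convex Functions

The gradient mapping is defined through a norm, which gradient-span directions do not use. The next result shows that the restriction is also costly for the optimal gap. Write $F_\star$ for the minimum value and $\mathcal X_\star$ for the set of minimizers.

**Theorem 3.** *For every $n\ge1$, there is a finite-dimensional single-level instance satisfying Assumptions 1–4 with absolute constants, in which $F$ is a convex quadratic and*
$$F(x)-F_\star\ge\tfrac1{34}\operatorname{dist}(x,\mathcal X_\star)^2\qquad(x\in\mathcal X).$$
*On this instance, every gradient-span method using at most $n$ samples has $F(\hat x)-F_\star\ge n^{-5/6}/16$ with probability at least $1/2$.*

**Remark:** An inner loop gives error $\mathcal O(1/n)$ on this class. Let $R_t=\mathbb E\operatorname{dist}(x_t,\mathcal X_\star)^2$. Projected stochastic gradient descent satisfies
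$$R_{t+1}\le(1-\eta_t/34)R_t-\eta_t\,\mathbb E[F(x_t)-F_\star]+\mathcal O(\eta_t^2).$$
With $\eta_t=68/(t+1)$ and averaging weights proportional to $t$, this telescopes as in Lacoste-Julien et al. (2012). The recursion remains valid when an inner Frank-Wolfe loop computes each projection to distance $\eta_t^2$. We do not claim that the exponent $5/6$ is sharp.

## 6 Conclusion

Under Assumptions 1–4, the dimension-free sample complexity of gradient-span methods for the gradient mapping is $\epsilon^{-5/2}$, up to a power of $\log\log(1/\epsilon)$. The guarantee for plain Frank-Wolfe steps can therefore be improved by a factor $\epsilon^{-1/2}$, but no estimator in this class recovers the rate of the inner loop. We leave open the removal of the iterated logarithm, a construction in polynomial dimension, and methods that revisit old samples, including finite-sum methods.

## Appendix A. Proof of Theorem 1

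We construct an instance with $K=1$. For larger $K$, append noiseless identity maps on $\mathbb R$.

For a vector $u$ and an index set $J$, let $u_J$ be the restriction of $u$ to $J$. We use the conventions $u^{\otimes0}=1$ and $0^0=1$. The following inequality limits the signal that samples can carry.

**Lemma 4.** *Let $\Gamma_1,\Gamma_2,\dots$ be disjoint subsets of a finite set $I$, and put $J_t=\Gamma_1\cup\dots\cup\Gamma_t$ and $J_0=\emptyset$. Let $c\in\mathbb R^I$ and $k\ge0$. Suppose that $p_t\in(\mathbb R^{J_{t-1}})^{\otimes k}$ and $\|p_t\|\le\|c_{\Gamma_t}\|$. Then, for $\|u\|\le1$ and every finite index set $\mathcal T$,*
$$\Big|\sum_{t\in\mathcal T}\langle p_t,u^{\otimes k}\rangle\Big|\le\sqrt{|\mathcal T|}\,\Big(\|c-u\|+\frac1{\sqrt{k+1}}\Big).$$

*Proof.* Put $w_t=\|u_{J_t}\|^2\le1$. Term $t$ has absolute value at most $\|c_{\Gamma_t}\|\,w_{t-1}^{k/2}$. By Cauchy–Schwarz and the triangle inequality, the sum is at most
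$$\sqrt{|\mathcal T|}\,\Big(\|c-u\|+\Big[\sum_t(w_t-w_{t-1})w_{t-1}^k\Big]^{1/2}\Big).$$
The sum in brackets is a lower Riemann sum, bounded by $\int_0^1w^k\,dw=1/(k+1)$. ∎

### A.1 The instance

**Parameters.** Let $h\ge2$ be the least integer with $n\le1024^h/4$. Set
$$\theta=2^{-h},\qquad\delta=\theta^2,\qquad S=\delta^{-2},\qquad n_0=\delta^{-3}/4 .$$
Then $n\le Sn_0$ and $\delta^2\ge n^{-2/5}/256$.

Let $h_0=h$ and $h_{i+1}=\lceil h_i/2\rceil$, stopping at the first index $m$ with $h_m=1$. Put $M=m+1=\mathcal O(\log\log n)$. Define
$$k_0=0,\qquad k_i=4^{h-h_i}\quad(1\le i\le m),\qquad \rho_i=2^{h_i}\theta^2\quad(0\le i\le m).$$
Every $k_i$ is even. Direct substitution gives
$$2\delta=\rho_m\le\rho_i\le\tfrac14,\qquad \frac{\theta}{\sqrt{k_i+1}}\le\rho_i,\qquad k_i\rho_{i-1}\le1\quad(i\ge1).\tag{1}$$

**Coordinates.** For a finite set $J$, let
$$\Lambda(J)=\{(j,i,\gamma):0\le j\le S,\ 0\le i\le m,\ \gamma\in J^{k_i}\}.$$
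Here $J^0$ consists of the empty tuple, even if $J=\emptyset$. Define
$$I_0=\emptyset,\qquad I_{t+1}=\{1,\dots,n^2\}\times\Lambda(I_t),\qquad I=I_n .$$
These sets are nested, because $\Lambda$ is monotone.

Let $\mathcal H=\bigoplus_{i=0}^m(\mathbb R^I)^{\otimes k_i}$, so that $\mathcal H^{S+1}=\mathbb R^{\Lambda(I)}$. For $1\le\nu\le n^2$, define a linear map $R_\nu:\mathcal H^{S+1}\to\mathbb R^I$. It sends the basis vector indexed by $\lambda\in\Lambda(I_{n-1})$ to the one indexed by $(\nu,\lambda)$, and all other basis vectors to zero. Thus $\|R_\nu\|\le1$.

Let $\phi_i(u)\in\mathcal H$ equal $u^{\otimes k_i}$ in summand $i$ and zero elsewhere. Put $\phi(u)=M^{-1/2}\sum_i\phi_i(u)$.

**Feasible set.** Define two subsets of $\mathbb R^I\times\mathcal H$:
$$P=\operatorname{conv}\{(\kappa u,\phi(u)):\|u\|\le1,\ 0\le\kappa\le1\},$$
$$Q=\operatorname{conv}\Big(\{(a,0):\|a\|\le1\}\cup\{(\kappa u,\phi_i(u)):\|u\|\le1,\ 0\le i\le m,\ 0\le\kappa\le1-\rho_i\}\Big).$$
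Consider tuples $(a,r,\ell,y)$ with $a\in\mathbb R^I$, $r\in\mathbb R^{S+1}$, and $\ell,y\in\mathcal H^{S+1}$. Blocks are numbered from $0$ to $S$. Let $Z_j$ consist of the tuples with
$$r=e_j,\qquad(a,\ell_j)\in P,\qquad(a,y_j)\in Q,\qquad \ell_{j'}=y_{j'}=0\quad(j'\ne j).$$
Put $Z=\operatorname{conv}\bigcup_{j=0}^SZ_j$. On $Z$, the vector $r$ is a probability vector, and
$$\|\ell_j\|,\|y_j\|\le r_j,\qquad\Big(a,\sum_j\ell_j\Big)\in P,\qquad\langle\ell_{j'},y_j\rangle\ge0 .\tag{2}$$
The last inequality holds because all the powers $k_i$ are even.

Let $O=\{s\in\mathbb R^S:1\ge s_1\ge\dots\ge s_S\ge0\}$. The feasible set is
$$\mathcal X=\big\{(a,b,\delta r,\delta\ell,\delta y,\delta s):\ (a,r,\ell,y)\in Z,\ s\in O,\ b\in\mathcal H^{S+1},\ \|b\|\le1\big\}.$$
It is compact and convex. Its points have squared norm at most $3+3\delta^2\le4$, so $D\le4$.

**Objective.** Write $q_j=\langle\ell_j,y_j\rangle$, $\psi(w)=\max\{2w-1,0\}^2$, and $s_0=1$. Define
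$$f(r,\ell,y,s)=-\sum_{j=1}^S\Big[13s_j^2+(1+s_j)q_j+6\big(\psi(s_{j-1})-\psi(s_j)\big)r_j\Big],$$
$$F(x)=\delta^2f(r,\ell,y,s),\qquad F(x;\xi)=F(x)+\chi\langle a,R_\nu b\rangle .$$
The sample $\xi=(\chi,\nu)$ is uniform on $\{-1,1\}\times\{1,\dots,n^2\}$.

On the feasible set, each summand of $f$ has a gradient that is bounded and Lipschitz with absolute constants. Each variable occurs in at most two summands. Hence $\nabla f$ is $\mathcal O(1)$-Lipschitz and has norm $\mathcal O(\sqrt S)$. Since $\delta\sqrt S=1$, the gradient $\nabla F$ is bounded by an absolute constant and is $L$-Lipschitz for an absolute constant $L\ge1$.

The noise term has mean zero and absolute value at most $1$. Its gradient is $1$-Lipschitz and has norm at most $\sqrt2$. Assumptions 1–4 follow.

**The LMO.** Linear minimization separates over $Z$, $O$, and the ball containing $b$. We fix the following exact rule.

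- Take the least $j$ for which $Z_j$ contains a minimizer over $Z$, and return the minimizer of least norm in $Z_j$.
- Return the minimizer of least norm in $O$.
- Return $b=-d_b/\|d_b\|$ if $d_b\ne0$, and $b=\ell$ if $d_b=0$.

The initial point $x_1$ is the answer to $d=0$. It has $a=0$, $r=e_0$, $\ell_0=\phi(0)$, $y=0$, $s=0$, and $b=\ell$.

### A.2 Unfinished points are not stationary

Put $\mu=1/(8\sqrt M)$.

**Lemma 5.** *If $x\in\mathcal X$ has $s_S<1$, then some $x'\in\mathcal X\setminus\{x\}$ satisfies*
$$\langle\nabla F(x),x'-x\rangle\le-\tfrac14\delta\mu\,\|x'-x\|.$$

*Proof.* Let $j$ be the first index with $s_j<1$, and set $r_{S+1}=0$. Since $0\le\psi'(w)\le4w$ on $[0,1]$,
$$\partial_{s_j}f=-26s_j-q_j+6\psi'(s_j)(r_j-r_{j+1})\le-2s_j-q_j .$$
If $s_j\ge1/2$ or $q_j\ge\mu$, this is at most $-\mu$. Increasing $s_j$ to $1$ is feasible and proves the claim.

Now suppose that $s_j<1/2$ and $q_j<\mu$. Then $\psi(s_{j'})$ equals $1$ for $j'<j$ and $0$ for $j'\ge j$. With $s$ fixed,
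$$f=\text{constant}-6r_j-\sum_{j'=1}^S(1+s_{j'})q_{j'}.\tag{3}$$

Write $a=\|a\|u$ with $\|u\|=1$, and put $\bar\ell=\sum_{j'=0}^S\ell_{j'}$. Let $i$ be the least index with $\|a\|\le1-\rho_i$, or $i=m$ if there is none. If $i\ge1$, then $\|a\|>1-\rho_{i-1}$, so (1) gives
$$\|a\|^{k_i}\ge(1-\rho_{i-1})^{1/\rho_{i-1}}\ge\tfrac14 .$$
The bound $\|a\|^{k_i}\ge1/4$ is trivial for $i=0$.

By (2), we can write $(a,\bar\ell)=\mathbb E(\kappa U,\phi(U))$ for random $\kappa\in[0,1]$ and $\|U\|\le1$. In particular, $\mathbb E|\langle U,u\rangle|\ge\|a\|$. Since $k_i$ is even, Jensen's inequality yields
$$\langle\bar\ell,\phi_i(u)\rangle=M^{-1/2}\,\mathbb E\langle U,u\rangle^{k_i}\ge M^{-1/2}\|a\|^{k_i}\ge2\mu.\tag{4}$$

Define $x'$ by keeping $b$ and $s$, and setting
$$a'=(1-\rho_m)a,\qquad r'=e_j,\qquad\ell'_j=\bar\ell,\qquad y'_j=\phi_i(u),$$
with all other blocks of $\ell'$ and $y'$ zero. The set $P$ is closed under shrinking its first component, so $(a',\bar\ell)\in P$. Also $\|a'\|\le1-\rho_i$, so $(a',\phi_i(u))\in Q$. Thus $x'\in\mathcal X$, and
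$$\|x'-x\|^2\le4\delta^2+\delta^2(2+4+4)\le16\delta^2.$$

Differentiate (3) at $x$ along the segment to $x'$. The term $-6r_j$ contributes $-6(1-r_j)$. For $j'\ne j$, the derivative of $q_{j'}$ is $-2q_{j'}$, so these terms contribute at most $4(1-r_j)$ in total. By (2) and (4), the derivative of $q_j$ is
$$\langle\bar\ell-\ell_j,y_j\rangle+\langle\ell_j,\phi_i(u)\rangle-q_j\ge0+\big(2\mu-(1-r_j)\big)-\mu .$$
Its contribution is therefore at most $-\mu+2(1-r_j)$. Adding the three contributions gives $\langle\nabla F(x),x'-x\rangle\le-\delta^2\mu$, which proves the claim. ∎

**Lemma 6.** *If $x\in\mathcal X$ has $s_S=0$, then $\mathcal G(x)\ge\big(\beta\delta\mu/(4(L+\beta))\big)^2$.*

*Proof.* Let $x^+=\Pi_{\mathcal X}(x-\nabla F(x)/\beta)$. The claim is immediate if $\|x^+-x\|\ge\delta$. Otherwise $x^+$ has $s_S<1$. The optimality condition for the projection, together with smoothness, gives
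$$\langle\nabla F(x^+),x'-x^+\rangle\ge-(L+\beta)\|x^+-x\|\,\|x'-x^+\|\qquad(x'\in\mathcal X).$$
Lemma 5 at $x^+$ now gives $(L+\beta)\|x^+-x\|\ge\delta\mu/4$. ∎

### A.3 Each stage needs many samples

Let $(\chi_t,\nu_t)$ be the $t$-th sample. The indices $\nu_1,\dots,\nu_n$ are distinct with probability at least $1-\binom n2/n^2\ge1/2$. We work on this event from now on. Define
$$J_0=\emptyset,\qquad\Gamma_t=\{\nu_t\}\times\Lambda(J_{t-1}),\qquad J_t=J_{t-1}\cup\Gamma_t .$$
The sets $\Gamma_t$ are disjoint, and $J_t\subseteq I_t$ by induction.

**Lemma 7.** *After $t$ samples, every available point has $b=\ell$, has $a$ supported on $J_t$, and has $\ell,y$ supported on $\Lambda(J_t)$. Every gradient obtained from sample $t$ has zero $b$-component. Its $a$-component is $\chi_tR_{\nu_t}\ell$, which is supported on $\Gamma_t$.*

*Proof.* We use induction over oracle calls. The conditions on points hold at $x_1$ and are preserved by affine combinations.

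By rule (c), sample $t$ is evaluated at points satisfying the conditions for $t-1$. No element of $J_{t-1}$ has first entry $\nu_t$, so the $b$-component $\chi_tR_{\nu_t}^\top a$ vanishes. The $a$-component is as stated because $b=\ell$. The formula for $f$ shows that the $\ell$- and $y$-components are supported on $\Lambda(J_{t-1})$.

Now consider an LMO call made after $t$ samples. Its direction has $d_b=0$, so the answer has $b=\ell$. Deleting all coordinates of $a$ outside $J_t$, and of $\ell,y$ outside $\Lambda(J_t)$, preserves the linear objective. It also maps each $Z_j$ into itself, since it replaces $u$ by $u_{J_t}$ in the generators of $P$ and $Q$. The minimizer of least norm therefore has the required support. ∎

For $1\le j\le S$, let $E_j$ be the subspace defined by
$$s_{j'}=0,\ y_{j'}=0\quad(j'\ge j),\qquad\qquad r_{j'}=0,\ \ell_{j'}=0\quad(j'>j).$$
Let $E_{S+1}$ be the whole space. These subspaces are nested, and $x_1\in E_1$. The current *stage* is the least $j$ such that $E_j$ contains all LMO answers so far.

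**Lemma 8.** *An LMO call increases the stage by at most one. The method cannot leave a stage $j\le S$ until it has drawn more than $n_0$ samples during that stage.*

*Proof.* In stage $j$, all observed gradients were taken at points of $E_j$. By the formula for $f$, they vanish in the following components:

- $s_{j'}$ and $\ell_{j'}$ for $j'\ge j$;
- $r_{j'}$ and $y_{j'}$ for $j'>j$;
- $r_0$, $\ell_0$, and $y_0$.

The same holds for any admissible direction $d$. The least-norm rule thus returns $s_{j'}=0$ for $j'\ge j$. For $j'>j$, the minimum over $Z_{j'}$ equals the minimum over $Z_0$, so $Z_{j'}$ is not selected. The answer therefore lies in $E_{j+1}$. It lies in $E_j$ unless it comes from $Z_j$ and has $y_j\ne0$.

Let $\mathcal T$ index the samples drawn during stage $j$, and suppose that $|\mathcal T|\le n_0$. We show that an answer from $Z_j$ has $y_j=0$. Write
$$d=\sum_{t,w}\lambda_{t,w}\nabla F(x_{t,w};\xi_t),\qquad p_t=\sum_w\lambda_{t,w}\,\ell(x_{t,w}),\qquad c=-d_a,$$
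where $w$ runs over the evaluations of sample $t$. By Lemma 7, $p_t$ is supported on $\Lambda(J_{t-1})$, and $c_{\Gamma_t}=-\chi_tR_{\nu_t}p_t$. The map $R_{\nu_t}$ is an isometry on those coordinates, so
$$\|c_{\Gamma_t}\|=\|p_t\|.\tag{5}$$

On $E_j$, the gradient with respect to $\delta y_j$ is $-\delta\ell_j$. It vanishes at all points queried in earlier stages. Minimizing $\langle d,x\rangle$ over $Z_j$ is therefore equivalent to maximizing
$$A(a,y_j)=\langle c,a\rangle+\delta^2\sum_{t\in\mathcal T}\langle p_{t,j},y_j\rangle,$$
where $p_{t,j}$ is block $j$ of $p_t$.

If $c=0$, then all $p_t$ vanish by (5), and the least-norm rule gives $y_j=0$. Otherwise rescale $d$ so that $\|c\|=1$. The point of $Z_j$ with $a=c$, $\ell_j=\phi(c)$, and $y_j=0$ has $A=1$. Every generator $(a,0)$ of $Q$ has $A\le1$.

Consider any other generator $(\kappa u,\phi_i(u))$, and put $e=\|c-u\|\le2$. We have $\langle c,u\rangle\le1-e^2/2\le1-e^2/4$, and the last quantity is nonnegative. Hence
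$$\kappa\langle c,u\rangle\le(1-\rho_i)(1-e^2/4)\le1-\rho_i-e^2/8 .$$
By (5), Lemma 4 applies to summand $i$ of the vectors $p_{t,j}$. Using $\delta^2\sqrt{n_0}=\theta/2$ and (1), we obtain
$$A(\kappa u,\phi_i(u))\le1-\rho_i-\frac{e^2}8+\frac\theta2\Big(e+\frac1{\sqrt{k_i+1}}\Big)\le1-\frac{\rho_i}2+\frac{\theta^2}2<1 .$$
A maximizer over $Z_j$ has $(a,y_j)\in Q$ and $A\ge1$. It can therefore put no weight on these generators, so $y_j=0$. ∎

**Completing the proof.** Leaving all $S$ stages takes more than $Sn_0\ge n$ samples. With probability at least $1/2$, the output thus lies in $E_S$ and has $s_S=0$. Lemma 6 gives
$$\mathcal G(\hat x)\ge\frac{\beta^2}{(L+\beta)^2}\cdot\frac{\delta^2}{1024M}.$$
The theorem follows from $\delta^2\ge n^{-2/5}/256$ and $M=\mathcal O(\log\log n)$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $C$ denotes constants depending only on $K,D,L_f,L_J,\sigma,\sigma_J$. Both schedules satisfy $\eta^2\le\alpha\le\eta\le1$. Put
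$$V=\frac1{B_0}+\frac{\eta^2}{\alpha B_1}\le2 .$$
Collect the estimation errors in $\omega_t=(\omega_t^1,\dots,\omega_t^K)$, where
$$\omega_t^i=u_t^i-f_i(u_t^{i-1})\quad(i<K),\qquad\omega_t^K=v_t-g(u_t).$$
We first bound these errors and their increments.

**Lemma 9.** *We have $\omega_{t+1}=(1-\alpha)\omega_t+N_{t+1}$, where $N_{t+1}$ has mean zero given the first $t$ iterations. Moreover,*
$$\mathbb E\|N_{t+1}\|^2\le C\eta^2/B_1,\qquad\mathbb E\|\omega_t\|^2\le CV.$$

*Proof.* We use induction on the level, proving also that $\mathbb E\|u_{t+1}^i-u_t^i\|^2\le C\eta^2$ for all $t$. For $i=0$, this follows from Assumption 1.

Let $1\le i<K$. Condition on the past and on the lower-level value samples of iteration $t+1$. Then $N_{t+1}^i$ is the average of $B_1$ independent centered copies of
$$f_i(u_{t+1}^{i-1};\xi)-f_i(u_t^{i-1};\xi)+\alpha f_i(u_t^{i-1};\xi).$$
It has conditional mean zero, and
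$$\mathbb E\|N_{t+1}^i\|^2\le\frac{2L_f^2\,\mathbb E\|u_{t+1}^{i-1}-u_t^{i-1}\|^2+2\alpha^2\sigma^2}{B_1}\le\frac{C\eta^2}{B_1}.$$
It follows that $\mathbb E\|\omega_{t+1}^i\|^2\le(1-\alpha)\mathbb E\|\omega_t^i\|^2+C\eta^2/B_1$. The initial mean squared error is at most $C/B_0$, so $\mathbb E\|\omega_t^i\|^2\le CV$. The identity
$$u_{t+1}^i-u_t^i=f_i(u_{t+1}^{i-1})-f_i(u_t^{i-1})-\alpha\omega_t^i+N_{t+1}^i$$
completes the induction step.

For $i=K$, each stochastic Jacobian has second moment at most $2L_f^2+2\sigma_J^2$, and the factors of $g(u;\zeta)$ are independent. Thus $g(u;\zeta)$ is unbiased for $g(u)$ and has variance at most $C$. Changing one factor at a time gives
$$\mathbb E\|g(u;\zeta)-g(u';\zeta)\|^2\le C\|u-u'\|^2.$$
The samples $\zeta_{t+1}^j$ are independent of $(u_t,u_{t+1})$, so the preceding argument applies to $\omega_t^K$ as well. ∎

Next, define the shifted objective. Set $Y^0=x$ and $Y^i=f_i(Y^{i-1})+\omega^i$ for $1\le i<K$, and let
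$$H(x,\omega)=f_K(Y^{K-1})+\langle\omega^K,x-x_1\rangle .$$
At $(x_t,\omega_t)$ we have $Y^i=u_t^i$. Consequently,
$$H(x,0)=F(x),\qquad\nabla_xH(x_t,\omega_t)=v_t.\tag{6}$$
The first term of $H$ is a composition of maps with bounded Lipschitz Jacobians, and the second is bilinear in $(\omega^K,x-x_1)$. For $x\in\mathcal X$ and all $\omega$, the full gradient of $H$ is therefore $C$-Lipschitz, and $\|\nabla_\omega H\|\le C$.

Let $\gamma_t=\langle v_t,x_t-z_t\rangle$. Smoothness in $x$ and (6) give
$$H(x_{t+1},\omega_t)\le H(x_t,\omega_t)-\eta\gamma_t+C\eta^2 .$$
Smoothness in $\omega$ gives
$$H(x_{t+1},\omega_{t+1})\le H(x_{t+1},\omega_t)+\langle\nabla_\omega H(x_{t+1},\omega_t),N_{t+1}-\alpha\omega_t\rangle+C\|N_{t+1}-\alpha\omega_t\|^2 .$$
Both $x_{t+1}$ and $\omega_t$ are determined by the first $t$ iterations. The term linear in $N_{t+1}$ thus has mean zero, and Lemma 9 yields
$$\mathbb EH(x_{t+1},\omega_{t+1})\le\mathbb EH(x_t,\omega_t)-\eta\,\mathbb E\gamma_t+C\eta^2+C\alpha\sqrt V .$$
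We have $|H(x,\omega)-F(x)|\le C\|\omega\|$, and $F$ varies by at most $L_f^KD$ on $\mathcal X$. Summing over $t$ gives
$$\mathbb E\gamma_\tau\le C\Big(\frac1{\eta T}+\eta+\frac\alpha\eta\sqrt V\Big).\tag{7}$$

Finally, let $w_t=\Pi_{\mathcal X}(x_t-v_t/\beta)$. The optimality condition for the projection gives
$$\beta\|x_t-w_t\|^2\le\langle v_t,x_t-w_t\rangle\le\gamma_t.$$
Projections are nonexpansive, so by (6),
$$\mathcal G(x_t)\le2\beta\gamma_t+2\|v_t-\nabla F(x_t)\|^2\le2\beta\gamma_t+C\|\omega_t\|^2.\tag{8}$$
Both schedules have $V\le2\epsilon$, $\alpha/\eta=\sqrt\epsilon$, $\eta\le\epsilon$, and $1/(\eta T)\le\epsilon$. Combining (7), (8), and Lemma 9 proves the theorem. ∎

## Appendix C. Proof of Theorem 3

**The instance.** Let $k$ be the least even integer with $k^3\ge4n$, so that $2\le k\le4n^{1/3}$. Put $\rho=1/k$ and $\delta^2=\rho/(2\sqrt n)$. Define $I$, $R_\nu$, and the sample distribution as in Appendix A, now with $\Lambda(J)=\{*\}\sqcup J^k$. In the variables $(a,\ell,s)\in\mathbb R^I\times(\mathbb R^I)^{\otimes k}\times\mathbb R$, let
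$$Z_0=\operatorname{conv}\{(u,u^{\otimes k},0):\|u\|\le1\},\qquad Z_1=\{(a,0,1):\|a\|\le1-\rho\}.$$
With $b\in(\mathbb R^I)^{\otimes k}$, define
$$\mathcal X=\{(a,b,\rho\ell,\delta s):(a,\ell,s)\in\operatorname{conv}(Z_0\cup Z_1),\ \|b\|\le1\},$$
$$F(x)=\tfrac12\rho^2\|\ell\|^2+\tfrac12\delta^2(1-s)^2,\qquad F(x;\xi)=F(x)+\chi\langle a,R_\nu(1,b)\rangle .$$
The LMO follows the rule of Appendix A, preferring $Z_0$ to $Z_1$, and $x_1=0$. Assumptions 1–4 hold with absolute constants. We have $F_\star=0$, attained exactly when $(a,\ell,s)\in Z_1$.

**Quadratic growth.** Write $(a,\ell,s)=(1-s)(a_0,\ell_0,0)+s(a_1,0,1)$, using points of $Z_0$ and $Z_1$. If $\|a_0\|>1-\rho$, Jensen's inequality as in (4) gives $\|\ell_0\|\ge\|a_0\|^k\ge1/4$. The distance from $a$ to the ball of radius $1-\rho$ is therefore at most
$$(1-s)\max\{\|a_0\|-1+\rho,0\}\le4\rho\|\ell\|.$$
Hence $\operatorname{dist}(x,\mathcal X_\star)^2\le17\rho^2\|\ell\|^2+\delta^2(1-s)^2\le34F(x)$.

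**The LMO never leaves $Z_0$.** Work on the event that the $\nu_t$ are distinct, and define $\Gamma_t$ and $J_t$ as before. The proof of Lemma 7 applies unchanged, with $(1,\ell)$ in place of $\ell$ in the noise. Suppose that all answers so far came from $Z_0$. Every observed gradient then has the form
$$\big(\chi_tR_{\nu_t}(1,\ell),\ 0,\ \rho\ell,\ -\delta\big).$$

For an admissible direction $d$, let $(\pi_t,p_t)$ be the corresponding combination of the vectors $(1,\ell)$ queried with sample $t$. Put $c=-d_a$. Then $p_t\in(\mathbb R^{J_{t-1}})^{\otimes k}$ and $\|c_{\Gamma_t}\|^2=\pi_t^2+\|p_t\|^2$, and
$$\langle d,x\rangle=-\langle c,a\rangle+\rho^2\sum_t\langle p_t,\ell\rangle-\delta^2s\sum_t\pi_t .$$
If $c=0$, then $d=0$ and $Z_0$ is selected. Otherwise rescale so that $\|c\|=1$. By Lemma 4 with $u=c$, the value at $(c,c^{\otimes k},0)\in Z_0$ is at most
$$-1+\rho^2\sqrt{n/k}\le-1+\rho/2 .$$
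By Cauchy–Schwarz, the value on $Z_1$ is at least $-(1-\rho)-\delta^2\sqrt n=-1+\rho/2$. Thus $Z_0$ is selected again.

By induction, the output has $s=0$ with probability at least $1/2$. In that case,
$$F(\hat x)\ge\frac{\delta^2}2=\frac1{4k\sqrt n}\ge\frac{n^{-5/6}}{16}.\qquad∎$$
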